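# Closed formulas for the non-positive circuit weight problem: a trade-off between length and tensor order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given three $n\times n$ max-plus matrices $P$, $I$, $C$, the values of $\lambda$ for which the graph of $\lambda P\oplus\lambda^{-1}I\oplus C$ has no circuit of positive weight form an interval. Zorzenon, Komenda and Raisch expressed its lower end as the maximum circuit mean of a matrix built by sums, products and Kleene stars, in a loop of $\lfloor n/2\rfloor$ iterations. We show that the loop cannot be removed. No expression of bounded size in these operations works for all $n$, even if it may also use tensor products and arbitrary constant matrices that do not depend on the numbering of the nodes. We then consider constants that do not duplicate indices, a restriction that still allows transposition, trace and vectorization. In this case the shortest expression of tensor order at most $k$ has length between $n/(80k)^{7k}$ and $9\lceil n/\lfloor (k-1)/2\rfloor!\rceil$. Its length is therefore $\Theta(n)$ for every fixed order, and the least order allowing constant length is $\Theta(\log n/\log\log n)$.

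**Keywords:** Parametric graphs; Max-plus algebra; Tensor product; Formal languages; Lower bounds

## 1. Introduction

The feasible periods of a cyclic timed process can often be described as the values of a parameter $\lambda$ for which a weighted directed graph has no positive circuit. Finding these values is the *Non-positive Circuit weight Problem* (NCP). If every arc weight has the form $A_{ij}-\lambda$, the solution is $\lambda\ge\mathrm{mcm}(A)$, where mcm is the maximum circuit mean studied by Karp [7]. This formula is the same in every dimension. Karp and Orlin [8] gave algorithms for graphs that also have constant arcs, and Levner and Kats [9] allowed both signs of $\lambda$.

Zorzenon, Komenda and Raisch [10] considered the weights $\max(P_{ij}+\lambda,\,I_{ij}-\lambda,\,C_{ij})$, which arise from P-time event graphs, and named the resulting problem PIC-NCP. Put $\tilde P=C^*PC^*$ and $\tilde I=C^*IC^*$. They proved that, when the problem is feasible, the lower end of its solution set is

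$$\lambda_{\min}=\mathrm{mcm}(\tilde I S^*),\tag{1}$$

where $S$ is obtained from the identity matrix $E$ by $\lfloor n/2\rfloor$ iterations of $S\leftarrow\tilde PS^2\tilde I\oplus\tilde IS^2\tilde P\oplus E$. The loop collects paths on which $\lambda$ and $-\lambda$ cancel. Because of it, formula (1) grows with the dimension.

We ask how much shorter such a formula can be. The usual way to remove a loop from a matrix computation is to vectorize it with the tensor (Kronecker) product $\boxtimes$, an operation already applied to P-time event graphs in [11]. For instance, the vectorization of $\bigoplus_{j\ge0}P^jI^j$ is $(P\boxtimes I^\top)^*\,\mathrm{vec}(E)$. A fixed expression can thus match unboundedly many factors $P$ against factors $I$, so the non-regularity of the language of balanced strings does not settle the question.

We measure an expression by its *length* and by its *order*, where order $k$ means that its matrices have at most $n^k$ rows and columns. Constants must be invariant under renumbering of the nodes; without this condition a fixed formula exists (Remark 1). For constants that do not duplicate indices, we show that order $k$ divides the necessary length $\Theta(n)$ by $k^{\Theta(k)}$, until the length becomes constant (Theorem 1). For arbitrary invariant constants, which also provide entrywise products, we show that the length is $n^{\Omega(1)}$ for every fixed order (Theorem 2). These results concern formulas of the shape (1), not running time. They do not cover minimum or residuation.

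The proofs rest on a combinatorial problem: reading a cyclic string in an arbitrary order, keeping two letters nearly in balance, while the part already read consists of few intervals. The closest earlier work is the re-pairing game of Chistikov and Vyalyi [4]. They showed that $O(\log N)$ intervals suffice for Dyck words of length $N$, and that $\Omega(\sqrt{\log N/\log\log N})$ can be necessary. Their game erases each closing bracket once, together with an opening bracket on its left. Our problem has no left-right rule and permits repeated reading, so their lower bound does not apply to it. We prove a bound of order $\log N/\log\log N$. From [4] we take the idea that a long run forces a compensating factor to be read at the same time, as well as the bisection used in Subsection 4.2.

Qualitative results of a similar kind are known in other models. Afrati and Cosmadakis [1] showed that certain path queries cannot be written with linear recursion. Bishop, Elder, Evetts, Gallot and Levine [3] proved that balanced strings do not form an EDT0L language. Their hard strings, like ours, have long runs of one letter and only short runs of the other.

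Section 2 recalls the necessary background, and Section 3 defines tensor expressions. Section 4 states the results and proves the upper bounds. The lower bounds are proved in Section 5, and Section 6 lists open problems.

*Notation:* $[n]=\{1,\dots,n\}$, and $\chi_i$ is the $i$-th unit vector of $\mathbb Z^n$. Products involving matrices are max-plus products. Arithmetic on numbers and on integer vectors is the ordinary one.

## 2. Preliminaries

### 2.1. Max-plus algebra

We work in the complete dioid $\mathbb R\cup\{\pm\infty\}$, with $\oplus=\max$, $\otimes=+$ and $-\infty$ absorbing; see [2]. The Kleene star of a square matrix is $A^*=\bigoplus_{j\ge0}A^j$.

Fix $n$. A matrix has *type* $(a,b)$ if its rows are indexed by $[n]^a$ and its columns by $[n]^b$. An entry is then addressed by $a+b$ *slots*, each holding a node of $[n]$. The identity of type $(a,a)$ is denoted $E_a$. The tensor product is defined by

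$$(A\boxtimes B)_{(x,x'),(y,y')}=A_{xy}+B_{x'y'}.$$

### 2.2. Formal languages

We use the alphabet $\{\mathsf p,\mathsf i,\mathsf c\}$. The *excess* $\delta(s)$ of a string $s$ is its number of letters $\mathsf i$ minus its number of letters $\mathsf p$. The same definition applies to a set of positions and to a family of labeled arcs. A *run* is a maximal block of consecutive letters $\mathsf p$.

### 2.3. Precedence graphs

The precedence graph $\mathcal G(A)$ of a square matrix has an arc from $i$ to $j$ of weight $A_{ij}$ whenever $A_{ij}\ne-\infty$. This reverses the arcs of [10], which has no effect on circuit weights. The supremum of the mean weights of the circuits of $\mathcal G(A)$ is $\mathrm{mcm}(A)$.

An *instance* is a triple $P,I,C$ of $n\times n$ matrices over $\mathbb R\cup\{-\infty\}$. Its multi-precedence graph $\mathcal G(P,I,C)$ is the union of the three precedence graphs, with arcs labeled $\mathsf p$, $\mathsf i$ and $\mathsf c$, respectively. We write $|\rho|_W$ for the weight of a path $\rho$. The solution set of the PIC-NCP is

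$$\Lambda(P,I,C)=\{\lambda\in\mathbb R:\ |\rho|_W\le\delta(\rho)\lambda\ \text{ for every circuit }\rho\}.\tag{2}$$

Elementary circuits suffice in (2). Hence, if $\Lambda\ne\emptyset$, its infimum is

$$\lambda_{\min}=\max\{|\rho|_W/\delta(\rho):\ \rho\text{ an elementary circuit},\ \delta(\rho)\ge1\},\tag{3}$$

with $\max\emptyset=-\infty$. Since $\Lambda(I,P,C)=-\Lambda(P,I,C)$, our results transfer to the upper end of $\Lambda$.

The *boundary* of an arc from $i$ to $j$ is $\chi_j-\chi_i$. The boundary of a family of arcs is the sum of their boundaries. A family with zero boundary decomposes into circuits.

## 3. Tensor expressions

**Definition 1 (Constants).** A *constant* is a matrix $K$ of some type $(a,b)$ over $\mathbb R\cup\{-\infty\}$ that does not depend on the instance. It is *invariant* if applying one permutation of $[n]$ to all slots never changes an entry.

An invariant constant is *non-duplicating* if the slots of each finite entry $K_{xy}$ can be partitioned into pairs such that:

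- the two slots of each pair hold the same node;
- if some pairs hold a common node, and $v$ is a node occurring in neither $x$ nor $y$, then writing $v$ in those pairs gives another finite entry.

**Example 1.** Fix a partition of the $a+b$ slots into pairs. The corresponding *wiring* has entry $0$ when the two slots of every pair agree, and $-\infty$ otherwise. Wirings are non-duplicating. They include the identities, the permutations of tensor factors, $\mathrm{vec}(E_1)$ and its transpose.

**Definition 2 (Expressions).** An *atom* is an invariant constant or a matrix $X\boxtimes E_a$, with $X\in\{P,I,C\}$ and $a\ge0$. An *expression* $F$ is built from atoms by $\oplus$, $\otimes$ and $^*$, with matching types. Its *length* $|F|$ is the number of occurrences of atoms. It has *order at most* $k$, where $k\ge1$, if every atom has a type $(a,b)$ with $a,b\le k$.

**Example 2.** Tensor products of whole expressions are covered by this definition. The map $G\mapsto G\boxtimes E_a$ commutes with the three operations, so it can be applied atom by atom. For suitable $a,b$ and permutations $\Pi,\Pi'$ of tensor factors,

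$$G\boxtimes G'=(G\boxtimes E_a)\,\Pi\,(G'\boxtimes E_b)\,\Pi'.$$

The transpose, the trace and the vectorization of $G$ all have the form $W(G\boxtimes E_a)W'$, with wirings $W,W'$.

**Example 3.** Let $\Delta$, of type $(1,2)$, have entry $0$ when its three slots agree and $-\infty$ otherwise. This constant is invariant, but it duplicates an index. The entrywise product of two $n\times n$ matrices $G,G'$ is $\Delta(G\boxtimes G')\Delta^\top$.

## 4. Problem formulation

A square expression $F$ is a *closed formula in dimension $n$* if $\mathrm{mcm}(F)=\lambda_{\min}$ for every instance of dimension $n$ with $\Lambda\ne\emptyset$. Formula (1), written out in full, is an example of order one. Let $L(n,k)$ be the least length of a closed formula in dimension $n$ that has order at most $k$ and only non-duplicating constants.

**Theorem 1.** *For all $n,k\ge1$,*

$$\frac{n}{(80k)^{7k}}\ <\ L(n,k)\ \le\ 9\left\lceil\frac{n}{\lfloor(k-1)/2\rfloor!}\right\rceil .$$

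**Theorem 2.** *Every closed formula $F$ in dimension $n$, of order at most $k$ and with arbitrary invariant constants, satisfies*

$$|F|>\frac{n^{1/(7k)}}{88\,(2k)^k}.$$

**Corollary 1.**

1. *No family of closed formulas, one for each dimension, has both bounded length and bounded order.*
2. *For every fixed $k$, $L(n,k)=\Theta(n)$.*
3. *Fix $0<\varepsilon<1$. The least $k$ with $L(n,k)\le9$ and the least $k$ with $L(n,k)\le n^{1-\varepsilon}$ are both $\Theta(\log n/\log\log n)$.*

The first statement remains true if intermediate results may be reused, because $s$ operations unfold into an expression of length at most $2^s$. We prove the upper bounds now and the lower bounds in Section 5.

### 4.1. Upper bound using a counter

**Proposition 1.** *For $0\le h\le n$, we have $L(n,2h+1)\le9\lceil n/h!\rceil$.*

*Proof.* Put $H=h!$ and list the permutations of $[h]$ as $\sigma_0,\dots,\sigma_{H-1}$. A tuple

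$$(x_1,\dots,x_h,x_{\sigma_r(1)},\dots,x_{\sigma_r(h)})$$

with distinct $x_1,\dots,x_h$ has *value* $r$. Other tuples have no value. Let $K_{r,r'}$, of type $(2h,2h)$, have entry $0$ when the row has value $r$ and the column has value $r'$, and $-\infty$ otherwise. Define

$$T=\bigoplus_{0\le r<H-1}K_{r,r+1},\qquad M=(C\boxtimes E_{2h})\oplus(P\boxtimes T)\oplus(I\boxtimes T^\top),$$

$$Z_0=M^*,\qquad Z_{d+1}=\big(M\oplus(P\boxtimes K_{H-1,0})\,Z_d\,(I\boxtimes K_{0,H-1})\big)^*.$$

We take $F=Z_d\,(I\boxtimes K_{0,0})$ with $d=\lceil n/H\rceil-1$.

Each $X\boxtimes K$ above is the product of the atoms $X\boxtimes E_{2h}$ and $E_1\boxtimes K$. The latter is non-duplicating: pair the two slots of $E_1$, the equal nodes in the row of $K$, and the equal nodes in its column. Thus $|M|=5$ and $|F|=9d+7$.

We use two facts about $Z_d$.

(a) Expand a row $(i,x)$ of $Z_d$, where $x$ has value $r$. Each finite term is the weight of a path $\rho$ of $\mathcal G(P,I,C)$ from $i$ to some $j$. It lies in a column $(j,y)$ where $y$ has value $r-\delta(\rho)$. This holds for $M$ and follows for $Z_d$ by induction, since the term enclosing $Z_d$ in $Z_{d+1}$ preserves the value and has excess zero.

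(b) Fix one tuple of each value. Give a path an initial *height* in $[0,H)$, raised by one at each $\mathsf p$ and lowered by one at each $\mathsf i$. If the height stays in $[0,H(d+1))$ and ends below $H$, then the weight of the path is a term of the corresponding entry of $Z_d$. Indeed, steps within $[0,H)$ are terms of $M$. The remaining steps form excursions $\mathsf pz\mathsf i$ from height $H-1$, and induction applies to $z$ after subtracting $H$ from its heights.

A circuit of $\mathcal G(F)$ visits only tuples of value $0$. By (a), if it has $t$ arcs, its weight is a supremum of weights of circuits of $\mathcal G(P,I,C)$ with excess $t$. By (2), $\mathrm{mcm}(F)\le\lambda_{\min}$.

Conversely, let $\rho$ attain the maximum in (3), and put $t=\delta(\rho)$. As in the cycle lemma [5], restart $\rho$ just after its shortest prefix of maximal excess. Every proper prefix now has excess below $t$. Cut $\rho$ when its excess first reaches $1,2,\dots,t$. Each piece has a label $z\mathsf i$, where $\delta(z)=0$ and the heights along $z$, starting from $0$, lie in $[0,n)$. By (b), $\mathcal G(F)$ has a circuit with $t$ arcs and weight at least $|\rho|_W$. ∎

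The upper bound of Theorem 1 follows with $h=\min(n,\lfloor(k-1)/2\rfloor)$, since $n!\ge n$.

**Remark 1.** Invariance is necessary for the lower bounds. If constants may depend on the numbering, the counter can be a single node $x$ with value $x-1$. Then $H=n$ and $d=0$, and the construction has order two and length seven in every dimension.

### 4.2. Upper bound using wirings

The constants of Proposition 1 test whether nodes are distinct. Constant length is also possible with wirings alone, at a slightly higher order. We adapt the bisection of [4, Theorem 1].

**Lemma 1.** *Let $s$ be a string with $|s|\le2^h+1$ and $\delta(s)\ge0$. Its positions can be ordered so that their letters form a word of $(\mathsf c+\mathsf i+\mathsf{pi})^*$ and every initial set of positions is a union of at most $h+1$ intervals.*

*Proof.* We use induction on $h$. The claim is clear if $|s|\le2$. Otherwise write $s$ on a circle and take a cyclic interval $A$ of $\lfloor|s|/2\rfloor$ positions. Alternately adding a position at its front and removing one at its back turns $A$ into its complement. Each change alters the excess by at most one. If one of these two intervals has negative excess, the other has positive excess, so some intermediate interval has excess zero.

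In either case we obtain $s=xyz$, where $y$ and $xz$ have non-negative excess and length at most $2^{h-1}+1$. Order first $y$ and then $xz$ by induction. In the second phase, $y$ adds at most one interval. ∎

**Proposition 2.** *There is a closed formula in dimension $n$, of length $9$ and order at most $2\lceil\log_2n\rceil+4$, whose constants are wirings.*

*Proof.* Put $a=\lceil\log_2n\rceil+2$. For $x,y\in[n]^a$, let $\beta(x,y)=\sum_r(\chi_{x_r}-\chi_{y_r})$. Let $W$, of type $(2a,2a)$, be the sum of five wirings. Two of them generate the permutations of the slots of $x$, and two generate those of $y$. The fifth requires $x_1=y_1$ and replaces both by an arbitrary common node. Two tuples are joined by a path of $\mathcal G(W)$ exactly when they have the same $\beta$. With $\hat X=X\boxtimes E_{2a-1}$, take

$$F=(W\oplus\hat C\oplus\hat P\hat I)^*\hat I.$$

A step of $\hat X$ uses one arc of $\mathcal G(P,I,C)$ and adds its boundary to $\beta$. Hence every term in the weight of a circuit of $\mathcal G(F)$ with $t$ arcs uses a family of arcs with zero boundary and excess $t$. By (2), $\mathrm{mcm}(F)\le\lambda_{\min}$.

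Conversely, order the arcs of a circuit $\rho$ attaining (3) as in Lemma 1. At each stage, the arcs already used form at most $a-1$ paths. Their boundary is therefore $\beta(x,y)$ for a tuple in which $x_1=y_1$ is the tail of the next arc. We reach that tuple through $W$ and then use the arc. The process starts and ends with $\beta=0$, so it can be closed through $W$. It has $\delta(\rho)$ unpaired letters $\mathsf i$. Cutting after them gives a circuit of $\mathcal G(F)$ with $\delta(\rho)$ arcs and weight at least $|\rho|_W$. ∎

## 5. Proof of the lower bounds

We first outline the argument. The hard instance is a single circuit, labeled by a suitable string. A circuit of $\mathcal G(F)$ reads the arcs of this instance in some order, possibly many times each. In Subsection 5.2 we show that, for a short formula, the part already read always has a small boundary, and no period of time reads many more letters $\mathsf p$ than $\mathsf i$.

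In Subsection 5.1 we construct a string for which these conditions are incompatible. While a long run is being read, a factor of large excess must be read as well. This factor contains a shorter run, to which the same argument applies. Eventually many runs are partly read at once, and each of them contributes to the boundary.

### 5.1. Propositions on formal languages

Fix an integer $m\ge1$ and define

$$u_0=\mathsf i^m,\qquad u_{j+1}=u_j\,\mathsf p^{2^jm}\,u_j\,u_j .$$

By induction, $\delta(u_j)=2^jm$, every prefix of $u_j$ has excess in $[0,2^jm]$, and

$$|u_j|=(2\cdot3^j-2^j)\,m.\tag{4}$$

Each $u_j$ begins and ends with $\mathsf i$. Thus every run of a power $u_D^R$ has length $2^jm$ for some $j<D$. We call $j$ its *level*.

**Lemma 2.** *Let $0\le j<D$. A factor of $u_D^R$ with excess at least $4\cdot2^jm$ contains a whole run of $u_D^R$ of level $j$.*

*Proof.* The string $u_D^R$ is a concatenation of copies of $u_j$ and of runs. The copies come in consecutive triples, and the first copy of each triple is followed by a run of level $j$. Any factor of $u_j$ has excess at most $2^jm$, so the given factor meets four consecutive copies. One of the three gaps between them is a run of level $j$. ∎

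**Definition 3 (Scans).** A *scan* of a string of length $N$ is a non-empty sequence of positions in which all $N$ positions occur equally often. Let $c_t(x)$ count the occurrences of $x$ in its first $t$ steps. The *jumps* of $c_t$ are the $N$ numbers $c_t(x)-c_t(x+1)$, with positions taken modulo $N$.

**Theorem 3.** *Suppose that $u_D$ has a scan such that:*

1. *every $c_t$ has at most $g$ non-zero jumps;*
2. *the absolute values of the jumps of every $c_t$ sum to at most $w$;*
3. *the letters read in any block of consecutive steps have excess at least $-m$.*

*Then $D\le(g+1)\ell$, where $\ell=\lceil\log_2(w+3)\rceil+3$.*

*Proof.* Put $N=|u_D|$, and let each position occur $R$ times. We say that the $r$-th occurrence of $x$ *visits* position $(r-1)N+x$ of $u_D^R$. Every position of $u_D^R$ is visited exactly once. Let $V_t$ be the set visited in the first $t$ steps.

A *cut* of a set is a pair of adjacent positions exactly one of which belongs to the set. Within the copies of $u_D$, the set $V_t$ has $\sum_{x<N}|c_t(x)-c_t(x+1)|$ cuts. Between copies, it has at most $|c_t(N)-c_t(1)+1|$. So $V_t$ has at most $w+1$ cuts. Each difference $V_t\setminus V_s$ then has at most $2w+2$ cuts and is a union of at most $w+2$ intervals.

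The *lifetime* of a run $J$ of $u_D^R$ is the block of steps from the first to the last visit to $J$. Let $J$ have level $j\ge\ell$. The positions outside $J$ that are visited during its lifetime form at most $w+3$ intervals. By the third hypothesis, their total excess is at least $2^jm-m\ge2^{j-1}m$. One of the intervals therefore has excess at least

$$\frac{2^{j-1}m}{w+3}\ \ge\ 4\cdot2^{j-\ell}m .$$

By Lemma 2, it contains a run of level $j-\ell$. All visits to this run occur strictly between the first and the last visit to $J$.

Suppose that $D-1\ge(g+1)\ell$. Starting from a run of level $D-1$, we obtain runs $J_0,\dots,J_{g+1}$ with distinct levels and strictly nested lifetimes. Let step $t$ visit $J_{g+1}$. Each of $J_0,\dots,J_g$ contains a position in $V_t$ and a position outside $V_t$, so it contains a cut. This cut gives a non-zero jump of $c_t$ inside the corresponding run of $u_D$. These $g+1$ runs of $u_D$ are distinct because their levels differ. This contradicts the first hypothesis. ∎

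### 5.2. Propositions on graphs

Let $F$ be a closed formula in dimension $n$, of order at most $k$, and put

$$Q=(|F|+1)(2k)^k .$$

Regard $F$ as a regular expression over its atoms, and take its position automaton [6]. This automaton accepts exactly the sequences of atoms that appear when $F$ is expanded. It has an initial state $0$ without incoming transitions, and one further state for each occurrence of an atom. A transition is labeled by the atom of its target. We add a *return* transition, labeled by the identity, from every accepting state to $0$.

Let $F$ have type $(a(0),a(0))$, and for $q\ne0$ let $a(q)$ be the number of column slots of the atom $q$. A transition from $q$ to $q'$ then has a label of type $(a(q),a(q'))$.

**Definition 4 (Configuration graph).** The vertices of $\mathcal H$ are the *configurations* $(q,x)$ with $x\in[n]^{a(q)}$. Each transition from $q$ to $q'$ gives a *move* from $(q,x)$ to $(q',y)$, unless the entry $(x,y)$ of its label is $-\infty$ for every instance. This entry is the weight of the move. A move labeled $X\boxtimes E_a$, with $X\in\{P,I,C\}$, *reads* the arc from $x_1$ to $y_1$ labeled by the letter of $X$.

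Only the weights of $\mathcal H$ depend on the instance. Since the constants are invariant, the permutations of $[n]$ act on $\mathcal H$ by automorphisms of the unweighted graph.

By distributivity, $F_{xy}$ is the supremum of the weights of the walks from $(0,x)$ to $(0,y)$ with exactly one return. Hence a closed walk with $r\ge1$ returns has weight at most $r\cdot\mathrm{mcm}(F)$. Moreover, if $\mathrm{mcm}(F)\ne-\infty$, some closed walk with a return has finite weight.

For a walk $\omega$, let $r(\omega)$ be its number of returns. Let $\delta(\omega)$ and $\partial\omega$ be the excess and the boundary of the family of arcs it reads.

**Lemma 3.** *Every closed walk $\gamma$ of $\mathcal H$ with a return satisfies $\delta(\gamma)=r(\gamma)$ and $\partial\gamma=0$.*

*Proof.* For $\lambda\in\mathbb R$ and $\pi\in\mathbb R^n$, consider the instance

$$P_{ij}=\pi_j-\pi_i-\lambda,\qquad I_{ij}=\pi_j-\pi_i+\lambda,\qquad C_{ij}=\pi_j-\pi_i .$$

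Here $\Lambda=\{\lambda\}$. Let $\kappa\in\mathbb R$ be the total weight of the moves of $\gamma$ labeled by constants. Then

$$\kappa+\delta(\gamma)\lambda+\langle\partial\gamma,\pi\rangle\le r(\gamma)\lambda .$$

This holds for all $\lambda$ and $\pi$, which forces both equalities. ∎

**Lemma 4.** *Suppose that $n\ge3kQ$. Let $\omega$ be a block of consecutive moves of a closed walk $\gamma$ with a return. Then:*

1. *$\delta(\omega)\ge-Q$ and $\|\partial\omega\|_1\le2Q$;*
2. *$\partial\omega$ has at most $2k$ non-zero entries;*
3. *if all constants of $F$ are non-duplicating, then $\|\partial\omega\|_1\le2k$.*

*Proof.* Let $\omega$ lead from $z$ to $z'$, and let $\omega'$ be any walk from $z$ to $z'$. Replacing $\omega$ by $\omega'$ in the first half of $\gamma\gamma$ gives a closed walk with a return. By Lemma 3,

$$\delta(\omega)-r(\omega)=\delta(\omega')-r(\omega'),\qquad\partial\omega=\partial\omega'.\tag{5}$$

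Every shortest walk in $\mathcal H$ has fewer than $Q$ moves. Indeed, consider the permutations that fix all nodes of its final configuration. They preserve the distance to that configuration, so the configurations on the walk lie in distinct orbits. Each orbit has a representative whose nodes lie in a fixed set of at most $2k$ nodes. There are therefore at most $Q$ orbits.

From now on, let $\omega'$ be a shortest walk from $z$ to $z'$. One move changes $\delta-r$ by at most one and the boundary by at most two in norm. Since $r(\omega)\ge0$, the first claim follows from (5).

Extend $\omega'$ to a closed walk $\gamma'$ by appending a shortest walk to the source of a return of $\gamma$, that return, and a shortest walk to $z$. Then $\gamma'$ has fewer than $3Q$ moves. As $n\ge3kQ$, some node $v$ occurs in none of its configurations. In particular, $(\partial\omega')_v=0$.

Let $i$ be a node occurring in neither $z$ nor $z'$. Exchanging $i$ and $v$ turns $\omega'$ into another walk from $z$ to $z'$, whose boundary vanishes at $i$. By (5), $(\partial\omega)_i=0$. This proves the second claim.

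For the third claim, form a graph whose vertices are the slots of the configurations along $\gamma'$, treating repeated configurations separately. Each move pairs up the slots of its two configurations. A constant of $F$ does so as in Definition 1. A return or a reading move pairs slots in equal positions, and for a reading move we call the pair of first slots its *reading pair*. Every slot belongs to two pairs, one from the preceding move and one from the following move.

Use as edges all pairs except the reading pairs. The components are cycles and paths, and all slots of one component hold the same node. Each path has two ends, possibly at the same slot, and each end is the head or the tail of an arc read by $\gamma'$.

Write $v$ in all slots of one path. By Definition 1, the result is again a closed walk of $\mathcal H$ with a return. By Lemma 3, its boundary vanishes at $v$. So one end of the path is a head and the other is a tail.

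A path therefore contributes to $\partial\omega'$ only if exactly one of its ends belongs to an arc read by $\omega'$, and its contribution is then $\pm\chi_i$ for some $i$. Edges join slots of the same or of consecutive configurations, so such a path contains a slot of the initial or the final configuration of $\omega'$. There are at most $2k$ of these slots. Together with (5), this proves the third claim. ∎

*Proof of the lower bounds in Theorems 1 and 2.* Put $w=2k$ if all constants are non-duplicating, and $w=2Q$ otherwise. Set

$$m=Q,\qquad g=2k,\qquad\ell=\lceil\log_2(w+3)\rceil+3,\qquad D=(g+1)\ell+1 .$$

Suppose that $n\ge2\cdot3^DQ$. Then $n\ge3kQ$, and $N=|u_D|\le n$ by (4). Consider the instance whose only arcs form the circuit $1\to2\to\dots\to N\to1$, labeled $u_D$, with all weights zero. Since $\delta(u_D)>0$, we have $\Lambda=[0,+\infty)$ and $\mathrm{mcm}(F)=0$.

Some closed walk $\gamma$ with a return therefore has finite weight. It reads only arcs of this circuit, with their correct labels. By Lemma 3, it reads at least one arc and has zero boundary, so it reads all $N$ arcs equally often. It thus defines a scan of $u_D$.

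The jumps of $c_t$ are entries of the boundary of an initial part of $\gamma$. By Lemma 4, the scan satisfies all three hypotheses of Theorem 3. This contradicts the choice of $D$.

Hence $n<2\cdot3^DQ$. Since $3^\ell\le4^\ell<(16w+48)^2$, we obtain

$$n<6Q\,(16w+48)^{4k+2}.\tag{6}$$

Note that $4\le Q\le2|F|(2k)^k$. For $w=2k$, inequality (6) gives

$$n<12\,|F|\,(2k)^k(80k)^{4k+2}\le|F|\,(80k)^{7k},$$

which completes Theorem 1. For $w=2Q$, it gives

$$n<(44Q)^{4k+3}\le\big(88\,|F|\,(2k)^k\big)^{7k},$$

which is Theorem 2. ∎

**Remark 2.** The proof uses only two properties of $F$: that $\mathrm{mcm}(F)\le\lambda_{\min}$ on feasible instances, and that $\mathrm{mcm}(F)\ne-\infty$ on the hard instance. Consider a shorter expression that always gives a valid lower estimate, as the truncations of the loop in [10] do. If it violates the length bound that applies to its constants, it returns $-\infty$ on an instance with $\lambda_{\min}=0$. The lower bounds therefore also hold for lower estimates with any finite error.

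## 6. Conclusions

The dependence of formula (1) on the dimension cannot be removed by tensor products and invariant constants. With non-duplicating constants, the best length is $\Theta(n)$ at every fixed order, and the least order allowing constant length is $\Theta(\log n/\log\log n)$. Up to the constant in the exponent of $k^{\Theta(k)}$, the best use of the additional indices is to store a counter.

Three questions remain open. If all constants are wirings, Theorem 1 and Proposition 2 place the order needed for constant length between $\Omega(\log n/\log\log n)$ and $O(\log n)$, and we do not know its exact growth. If constants may duplicate indices, Theorem 2 leaves open whether a fixed order allows length $o(n)$. Finally, our argument does not apply to expressions with minimum or residuation, since these do not expand into sums over walks.
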